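# The Speed Limit of LMS-Type Adaptive Filters over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diffusion LMS is stable whenever the sensors are jointly exciting, even for correlated and non-stationary regressors. We ask how fast such cooperation can be. We consider all LMS-type filters on a fixed connected undirected graph of $N$ sensors: messages travel one hop per sample, and the scalar weights given to a regressor are fixed when it is observed. Speed is measured by the worst-case time constant of the noise-free error under weak joint excitation. For parameter dimension $M=2$, we determine the optimal time constant on every graph up to an additive $1/N$. It is the largest spatial spread of a Gaussian field that is Brownian along every path a message can follow. The upper bound holds for all $M$, and the lower bound holds for $2\le M\le N$ with the factor $(N-M+1)/(N-1)$. For $M=2$, diffusion with symmetric weights is quadratically slower than the optimum on every graph, up to a universal constant. We also give a stability criterion for time-invariant linear protocols that is exact for $M\ge2$ apart from its boundary case.

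## 1. INTRODUCTION

A sensor network can often identify a parameter that none of its members can identify alone. Least mean square (LMS) filters do this cheaply: each sensor corrects its estimate along its latest regressor, and the corrections spread over the links. The best known example is the diffusion LMS (DLMS) of [2], [3].

Early analyses assumed independent or stationary regressors. Chen, Liu and Guo [1], building on [4], removed these assumptions. Their key lemma says that one DLMS step contracts the error by a factor $1-C\lambda$. Here $\lambda$ is the smallest eigenvalue of the pooled normalized information matrix, and $C$ depends on the network. Xie and Guo [5], [6] allowed the information to be pooled over a time window, and showed that the resulting condition is also necessary for weakly dependent signals. The theory now covers forgetting factor least squares [7] and compressed communication [8].

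Each of these works fixes an algorithm and analyzes it. They leave open how large $C$ can be made on a given graph, and whether diffusion is the right way to cooperate. Lower bounds over classes of algorithms are known in decentralized static, online and stochastic optimization [9]–[11]. They are expressed through the diameter or a spectral gap and are tight up to constant or logarithmic factors, in the latter case on specially chosen graphs. Sharper rates are known for particular methods with strongly convex local costs [12], [13]. In adaptive filtering, the local costs have rank one and change arbitrarily at every step. We know of no earlier result that identifies the best constant on each graph in this setting.

This paper makes three contributions.

(i) We introduce a graph invariant $\beta(\mathcal G)$. For a two-dimensional parameter, the best weak-excitation time constant of any LMS-type filter lies in $[\beta,\beta+1/N]$. The lower bound covers nonlinear and time-varying filters. The upper bound is approached by diffusion with memory and signed weights.

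(ii) For time-invariant linear protocols, one explicit frequency inequality decides stability under joint excitation, for $M\ge2$ and apart from its boundary case. For $M=2$ it also gives the exact time constant of the protocol.

(iii) We give bounds with explicit constants that do not need a weak-excitation limit. They show that a filter sending one vector per step has the optimal order of decay rate on paths, square grids and hypercubes.

Section 2 states the results, Section 3 proves them, Section 4 works out examples, and Section 5 lists what remains open.

We write $(\cdot)'$ for the transpose, $(\cdot)^*$ for the conjugate transpose, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1'/N$. For a family $x=(x^1,\dots,x^N)$ with mean $\bar x$, put
$$|x|_N^2=\frac1N\sum_i\|x^i\|^2,\qquad \operatorname{dis}(x)=\frac1N\sum_i\|x^i-\bar x\|^2 .$$
Network matrices act separately on each of the $M$ coordinates, so we omit $\otimes I_M$. The symbols $c_1,c_2,\dots$ denote positive constants, which may differ between proofs.

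## 2. LMS-TYPE FILTERS & MAIN RESULTS

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ sensors, with distance $d(i,j)$ and diameter $D$. At time $k\ge0$, sensor $i$ observes $\varphi_k^i\in\mathbb R^M$ and
$$y_k^i=(\varphi_k^i)'\theta_k+v_k^i .$$
Let $\vartheta_k^i$ be its estimate just before this observation, and let $e_k^i=\vartheta_k^i-\theta_k$ and $\omega_k=\theta_k-\theta_{k-1}$. Define
$$u_k^i=\frac{\varphi_k^i\,(y_k^i-(\varphi_k^i)'\vartheta_k^i)}{1+\|\varphi_k^i\|^2},\qquad P_k^i=\frac{\varphi_k^i(\varphi_k^i)'}{1+\|\varphi_k^i\|^2},\qquad \lambda_k=\lambda_{\min}(\bar P_k).$$
The *noise-free case* is $\theta_k\equiv\theta$, $v\equiv0$. In that case $u_k^i=-P_k^ie_k^i$.

The DLMS studied in [1] is
$$\vartheta_{k+1}^i=\sum_ja_{ij}(\vartheta_k^j+\mu_ju_k^j),\qquad 0<\mu_j<1. \tag{1}$$
Throughout, $A=(a_{ij})$ is symmetric and stochastic, with $a_{ij}>0$ exactly when $d(i,j)\le1$. We write $\operatorname{gap}(A)$ for one minus its second largest eigenvalue.

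For points $q=(j,t)$ and $p=(i,k)$, write $q\prec p$ if $t<k$ and $d(i,j)\le k-t$. This transitive relation says that a message can travel from $q$ to $p$. We write $q\preceq p$ if $q\prec p$ or $q=p$, and we abbreviate $\varphi(p)=\varphi_k^i$, and so on.

**Definition 2.1.** A filter with common initial estimate $\vartheta_0$ is *of LMS type* if
$$\vartheta(p)=\vartheta_0+\sum_{q\prec p}g(p,q)\,\varphi(q). \tag{2}$$
Here $q$ has nonnegative time, and each $g(p,q)$ is a real, locally bounded Borel function of $\vartheta_0$ and the data $\{\varphi(r),y(r):r\preceq q\}$. The filter is *linear* if $\vartheta(p)=\vartheta_0+\sum_{q\prec p}G(p,q)u(q)$ with real constants $G(p,q)$.

**Remark 2.1.** Linear filters are of LMS type. They include (1) and the consensus, incremental, momentum and gradient-tracking variants with scalar, possibly time-varying, weights and one hop per sample. Definition 2.1 also allows unnormalized updates, data-driven step sizes and error nonlinearities, with no limit on memory or message size. It excludes filters that reweight an old regressor in the light of later data, such as recursive least squares or diffusion with adaptive combination weights.

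**Definition 2.2.** A number $T>0$ is a *time constant* of a filter if there are $C_0,\delta>0$ such that, in the noise-free case,
$$\|e_k^i\|\le C_0\exp\Big(-\frac1T\sum_{t<k}\min(\lambda_t,\delta)\Big)\|\vartheta_0-\theta\| \tag{3}$$
for all regressor sequences and all $\theta,\vartheta_0,i,k$. Let $T^*(\mathcal G,M)$ be the infimum of the time constants of all LMS-type filters.

The cap $\delta$ makes $T$ describe weak excitation. A contraction bound of the kind used in [1] implies (3), so lower bounds on $T$ apply to it as well. If $M>N$, then $\lambda_t\equiv0$ and (3) says nothing about speed.

**Definition 2.3.** A *causal Brownian field* is a centered Gaussian family $\{X(i,t):1\le i\le N,\ t\in\mathbb Z\}$ such that $E(X(i,k)-X(j,t))^2$ depends only on $(i,j,k-t)$, and equals $k-t$ whenever $(j,t)\prec(i,k)$. Put
$$s(X)=\frac1{N^2}\sum_{i,j}E(X(i,0)-X(j,0))^2,\qquad \beta=\beta(\mathcal G)=\sup_Xs(X).$$

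We compare $\beta$ with
$$\bar d=\frac1{N^2}\sum_{i,j}d(i,j),\qquad \ell=\max_f\frac1{N^2}\sum_{i,j}|f(i)-f(j)|,$$
where $f$ ranges over the real 1-Lipschitz functions on $\mathcal G$.

**Theorem 2.1 (Speed limit).**

(i) If $2\le M\le N$, every time constant of an LMS-type filter satisfies
$$T\ge\frac{N-M+1}{N-1}\,\beta .$$

(ii) For every $T>\beta+1/N$ there are real matrices $A_1,\dots,A_n$, with $\sum_tA_t\mathbf 1=\mathbf 1$ and $A_t(i,j)=0$ for $t<d(i,j)$, such that the linear filter
$$\vartheta_k=\sum_{t=1}^nA_t(\vartheta_{k-t}+u_{k-t}) \tag{4}$$
has time constant $T$ in every dimension $M$. In (4), $\vartheta_k^i=\vartheta_0$ and $u_k=0$ for $k<0$.

(iii) $\ell\le\beta\le\bar d+1$.

In particular, on every connected graph,
$$\beta(\mathcal G)\le T^*(\mathcal G,2)\le\beta(\mathcal G)+\frac1N .$$

**Remark 2.2.** Filter (4) is implemented by relaying estimates along shortest paths. The duality behind (ii) is a space-time analogue of the duality between fastest mixing and maximum variance unfolding in [14].

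To prove (ii) we analyze a general class of linear filters. A *protocol* is a linear filter with $G((i,k),(j,t))=G_{k-t}(i,j)$ whose transfer matrix has the form
$$G(z)=\sum_{t\ge1}G_tz^{-t}=\frac{\mathbf 1\pi'}{z-1}+H(z),$$
where $\pi\in\mathbb R^N$ and $H$ is rational with all poles in $|z|<1$. Thus the sensors reach agreement when the corrections stop. With a minimal realization $H(z)=C(zI-F)^{-1}B$, the noise-free error obeys
$$m_{k+1}=m_k+\pi'u_k,\quad \xi_{k+1}=F\xi_k+Bu_k,\quad e_k=\mathbf 1m_k+C\xi_k,\quad u_k^i=-P_k^ie_k^i, \tag{5}$$
starting from $(m_0,\xi_0)=(\vartheta_0-\theta,0)$. Let $\Pi=\operatorname{diag}(\pi)$ and, for $|z|=1$,
$$W(z)=\Pi(I+H(z))+(I+H(z))^*\Pi-\pi\pi' .$$
Since $2\operatorname{Re}(z-1)^{-1}=-1$ on the circle,
$$u^*W(z)u=2\operatorname{Re}\,u^*\Pi(I+G(z))u,\qquad z\ne1. \tag{6}$$

We use the cooperative excitation condition of [5]–[7]. Its case $h=1$ is Condition 2.2 of [1].

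**Condition 2.1.** The regressors are adapted to $\{\mathcal F_k\}$, and there are $h\ge1$, $c_0>0$ and $\rho_0\in(0,1)$ such that
$$\Lambda_n=\lambda_{\min}E\Big[\frac1{1+h}\sum_{k=nh+1}^{(n+1)h}\bar P_k\,\Big|\,\mathcal F_{nh}\Big]$$
satisfies $E\prod_{n=j+1}^k(1-\Lambda_n)\le c_0\rho_0^{k-j}$ for all $k\ge j\ge0$.

As in [4], we call (5) *$L_p$-exponentially stable* if the $L_p$ norm of its transition matrix from time $k_0$ to time $k$ decays exponentially in $k-k_0$, uniformly in $k_0$.

**Theorem 2.2 (Stability and speed of a protocol).**

(i) If $W(z)>0$ for all $|z|=1$, then all $\pi_i>0$, and under Condition 2.1 the system (5) is $L_p$-exponentially stable for every $p\ge1$.

(ii) If $M\ge2$ and some $W(z)$ has a negative eigenvalue, there are deterministic periodic regressors satisfying Condition 2.1 for which the transition matrix of (5) grows exponentially.

(iii) In case (i), put
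$$T_G=\max\Big\{\max_i\frac1{N\pi_i},\ \max_{|z|=1,\ u\in\mathbb C^N\setminus\{0\}}\frac{2\operatorname{dis}((I+H(z))u)}{u^*W(z)u}\Big\}. \tag{7}$$
Every $T>T_G$ is a time constant in every dimension. For $M=2$, no $T<T_G$ is a time constant.

**Remark 2.3.** Positive realness is a classical condition in adaptive systems [15], [16], and dissipation inequalities have been applied to decentralized optimization in [12]. The point of Theorem 2.2 is that the explicit scaling $\Pi$ loses nothing, already with scalar observations in dimension two.

The constants $C_0$ and $\delta$ in Theorem 2.1(ii) depend on $\mathcal G$ and $T$. The next two theorems have explicit constants. Consider
$$w_{k+1}=(1-\gamma)w_k-\tfrac12(I-A)\vartheta_k,\qquad \vartheta_{k+1}=\vartheta_k+w_{k+1}+\mu u_k,\qquad w_0=0. \tag{8}$$
Each sensor transmits only its estimate. The averaging step is the known second-order scheme of [17], and the correction bypasses the momentum in the same way as the gradient does in [18]. What we add is a guarantee for arbitrary regressors and a matching lower bound.

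**Theorem 2.3.** Let $\gamma=\sqrt{\operatorname{gap}(A)/2}$ and $0<\mu\le\gamma/5$. In the noise-free case, for all regressors and all initial estimates, (8) satisfies
$$|e_k|_N^2\le\frac43\prod_{t<k}(1-\mu\lambda_t)\,|e_0|_N^2. \tag{9}$$
In the noisy case, suppose that $e_0$ is deterministic, $\varphi_k$ is $\mathcal F_k$-measurable and $\lambda_k\ge\delta>0$. Suppose that $(v_k,\omega_{k+1})$ is $\mathcal F_{k+1}$-measurable with zero mean given $\mathcal F_k$, and that $E(v_k^i)^2\le\sigma_v^2$ and $E\|\omega_k\|^2\le\sigma_\omega^2$. Then
$$\limsup_{k\to\infty}E|e_k|_N^2\le\frac{4(\sigma_\omega+\mu\sigma_v/2)^2}{3\mu\delta}. \tag{10}$$

**Theorem 2.4.** Let $S_1,S_2$ be sets of $\nu N$ sensors each, at distance $\Delta\ge1$. Let $2\le M\le1/\nu$ and $0<\delta\le\nu/4$. There are bounded random regressors with $\lambda_k=\delta$ for all $k$ and the following properties.

(i) In the noise-free case with $\vartheta_0-\theta=(1,0,\dots,0)'$, every LMS-type filter has
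$$E\|e_k^i\|\ge(1-2\delta/\nu)^{k/\Delta+1}\quad\text{for all }i,k.$$

(ii) Let $v\equiv0$. Let the $\omega_k$ be i.i.d., independent of the regressors, with mean zero and covariance $\sigma_\omega^2I/M$. Then every linear filter with deterministic initial error has, for all $i$,
$$\liminf_{k\to\infty}E\|e_k^i\|^2\ge\frac{\sigma_\omega^2\,\nu\Delta}{128M\delta}.$$

**Corollary 2.1.** Let $M=2$. For any weights $A$ and step sizes $\mu_j$ as in (1), every time constant $T$ of the DLMS satisfies
$$T\ge\frac1{\operatorname{gap}(A)}\ge\Big(\frac{T^*(\mathcal G,2)}{15}\Big)^2 .$$

## 3. PROOFS OF THE MAIN RESULTS

We begin with five lemmas. Lemma 3.2 drives the lower bounds on all LMS-type filters, and Lemma 3.3 produces the optimal filter.

**Lemma 3.1.** Let $\Psi_\varepsilon=[B_\varepsilon,\ \varepsilon x_\varepsilon]$. Suppose that, as $\varepsilon\to0$, the column $x_\varepsilon$ tends to $x$ and $B_\varepsilon$ tends to a matrix $B_0$ of full column rank. Then
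$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\lambda_{\min}(\Psi_\varepsilon'\Psi_\varepsilon)\ge\operatorname{dist}^2(x,\operatorname{range}B_0).$$

*Proof.* Let the unit vector $(a,s)$ minimize $\|B_\varepsilon a+\varepsilon sx_\varepsilon\|$. Along any sequence on which the minimum is $O(\varepsilon)$, we have $a=O(\varepsilon)$, so $|s|\to1$. The minimum is at least $\varepsilon|s|\operatorname{dist}(x_\varepsilon,\operatorname{range}B_\varepsilon)$, and this distance converges. □

**Lemma 3.2.** Let $\alpha(p)$ be random angles at the points of nonnegative time. Suppose that, whenever $q\prec p$, the difference $\alpha(p)-\alpha(q)$ is symmetrically distributed and independent of $\{\alpha(r):r\preceq q\}$. Let
$$\varphi(p)=\big(-R_p\sin\alpha(p),\ R_p\cos\alpha(p),\ \chi_p'\big)'$$
with deterministic $R_p\in\mathbb R$ and $\chi_p\in\mathbb R^{M-2}$. In the noise-free case with $\vartheta_0-\theta=(1,0,\dots,0)'$, every LMS-type filter satisfies $E\|e(p)\|\ge E\cos\alpha(p)$.

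*Proof.* Let $n(p)=(\cos\alpha(p),\sin\alpha(p),0,\dots,0)'$. By (2),
$$n(p)'e(p)=\cos\alpha(p)+\sum_{q\prec p}g(p,q)R_q\sin(\alpha(p)-\alpha(q)).$$
Each $g(p,q)$ is a bounded function of $\{\alpha(r):r\preceq q\}$. Hence every term of the sum has mean zero. □

**Lemma 3.3.** For every $\kappa>0$ there are real symmetric matrices $L_t=L_{-t}$, $t\in\mathbb Z$, only finitely many nonzero, with $L_t(i,j)=0$ for $|t|<d(i,j)$, such that $\hat L(z)=\sum_tL_tz^{-t}$ satisfies
$$\hat L(1)\mathbf 1=0,\qquad \hat L(z)\ge I-J\ \ (|z|=1),\qquad 0\le-\frac1N\sum_t|t|\,\mathbf 1'L_t\mathbf 1\le\beta+\kappa .$$

*Proof.* Let $\mathcal K$ be the real vector space of finitely supported sequences $K=\{K_t\}$ of real $N\times N$ matrices with $K_{-t}=K_t'$ and $\hat K(1)\mathbf 1=0$. Write $K\ge0$ if $\hat K(z)\ge0$ on the unit circle. Let $\mathcal L\subset\mathcal K$ be the subspace on which $K_t(i,j)=0$ for $|t|<d(i,j)$, and put
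$$\operatorname{cost}(K)=-\frac1N\sum_t|t|\,\mathbf 1'K_t\mathbf 1 .$$
For $K\in\mathcal K$,
$$\mathbf 1'\hat K(z)\mathbf 1=-\sum_t(1-\operatorname{Re}z^t)\,\mathbf 1'K_t\mathbf 1. \tag{11}$$
The average of $(1-\operatorname{Re}z^t)/(1-\operatorname{Re}z)$ over the circle is $|t|$. Therefore $K\ge0$ implies $\operatorname{cost}(K)\ge0$.

*Step 1: every $K\in\mathcal K$ is dominated by an element of $\mathcal L$.* We have $\hat K(z)\mathbf 1=O(|z-1|)$, and (11) is $O(|z-1|^2)$. Splitting $x\in\mathbb C^N$ into $Jx$ and $(I-J)x$ gives
$$x^*\hat K(z)x\le c_1\big(\operatorname{dis}(x)+|z-1|^2\|x\|^2\big).$$
Define $U\in\mathcal L$ by $x^*\hat U(z)x=\sum_{d(i,j)\le1}|x^i-zx^j|^2$. The terms with $i=j$ sum to $|z-1|^2\|x\|^2$. Also $|x^i-x^j|\le|x^i-zx^j|+|z-1||x^j|$, and the graph is connected. So a multiple of $U$ dominates $K$.

*Step 2: separation.* It follows that
$$\phi(K)=\inf\{\operatorname{cost}(L):L\in\mathcal L,\ L\ge K\}$$
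is finite and sublinear, and equals $\operatorname{cost}$ on $\mathcal L$. Let $K^\circ$ equal $I-J$ at $t=0$ and vanish elsewhere. By the Hahn–Banach theorem there is a linear functional $\Gamma\le\phi$ with $\Gamma(K^\circ)=\phi(K^\circ)$. Applying $\Gamma\le\phi$ to $\pm L$ shows that $\Gamma=\operatorname{cost}$ on $\mathcal L$. If $K\ge0$, then $\phi(-K)\le0$, so $\Gamma(K)\ge0$.

*Step 3: $\Gamma$ defines a causal Brownian field.* For a finitely supported real function $a(i,t)$ with total sum zero, put $K^a_t(i,j)=\sum_sa(i,s+t)a(j,s)$. Then $\hat K^a=\hat a\hat a^*$, where $\hat a^i(z)=\sum_sa(i,s)z^{-s}$. So $K^a\in\mathcal K$ and $K^a\ge0$. Thus $a\mapsto\frac N2\Gamma(K^a)$ is a nonnegative quadratic form, invariant under time shifts. Hence there is a centered Gaussian family $X$ with
$$E(X(p)-X(q))^2=\tfrac N2\,\Gamma(K^{1_p-1_q}),$$
where $1_p$ is the indicator of $p$.

If $q=(j,t)\prec p=(i,k)$, then $K^{1_p-1_q}$ lies in $\mathcal L$ and has cost $2(k-t)/N$. So $X$ is a causal Brownian field. The sum of $K^{1_{(i,0)}-1_{(j,0)}}$ over all $i,j$ is $2NK^\circ$. Consequently
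$$\phi(K^\circ)=\Gamma(K^\circ)=s(X)\le\beta .$$

Choose $L\in\mathcal L$ with $L\ge K^\circ$ and cost at most $\beta+\kappa$. The reversed sequence $\{L_{-t}\}$ has the same properties, and the average of the two is symmetric. □

**Lemma 3.4.** Suppose that $W>0$ on the circle. Then all $\pi_i>0$. For each $T>T_G$ there are $Q>0$ and $\eta>0$ such that, along (5), $V_k=\|m_k\|^2+\xi_k'Q\xi_k$ and $b_k=e_k+u_k$ satisfy
$$V_{k+1}-V_k\le-\frac2T\,\bar b_k'\bar P_k\bar b_k-\eta(\|\xi_k\|^2+\|u_k\|^2). \tag{12}$$

*Proof.* The average of $W$ over the circle is $2\Pi-\pi\pi'$. Hence $2\pi_i>\pi_i^2$, and so $\pi_i>0$.

We use the strict Kalman–Yakubovich–Popov lemma [19] in the following form. Let $F$ have spectral radius less than one. Let $\sigma(\xi,u)$ be a real quadratic form whose Hermitian extension is positive at $((zI-F)^{-1}Bu,u)$ for all $|z|=1$ and $u\neq0$. Then there are $Q=Q'$ and $\eta>0$ with
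$$(F\xi+Bu)'Q(F\xi+Bu)-\xi'Q\xi\le\sigma(\xi,u)-\eta(\|\xi\|^2+\|u\|^2).$$
By (7), this applies to
$$\sigma(\xi,u)=2u'\Pi(u+C\xi)-(\pi'u)^2-\tfrac2T\operatorname{dis}(u+C\xi).$$
Taking $u=0$ gives $F'QF<Q$, so $Q>0$.

Sum the inequality over the $M$ coordinates and add $\|m+\pi'u\|^2-\|m\|^2$. Since $b=\mathbf 1m+u+C\xi$, we obtain, omitting the index $k$ on the right,
$$V_{k+1}-V_k\le2\sum_i\pi_i(u^i)'b^i-\tfrac2T\operatorname{dis}(b)-\eta(\|\xi\|^2+\|u\|^2).$$
Here $b^i=(I-P^i)e^i$ and $-(u^i)'b^i=(e^i)'P^i(I-P^i)e^i\ge0$, while $\pi_i\ge1/(NT)$. For $0\le P\le I$ and any vectors $e,x$,
$$e'P(I-P)e+\|(I-P)e-x\|^2-x'Px=(e-x)'(I-P)(e-x)\ge0 .$$
Applying this at each sensor with $x=\bar b$ proves (12). □

**Lemma 3.5.** Let $M=2$, let $z\neq\pm1$ be a root of unity, and let $a\in\mathbb C^N$ have $\operatorname{Re}(a^iz^k)\neq0$ for all $i,k$. For each $\kappa>0$ and all small $\varepsilon>0$, there are periodic regressors for which (5) has a solution equal to $\rho^k$ times a periodic sequence, with
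$$\|e_k^i\|\ge\rho^k/2,\qquad \rho=1-\varepsilon^2\big(\tfrac14a^*W(z)a+\kappa\,\pi'\mathbf 1\big).$$
For every $\delta>0$, the average $\lambda(\varepsilon,\kappa)$ of $\min(\lambda_k,\delta)$ over a period satisfies
$$\liminf_{\kappa\to0}\,\liminf_{\varepsilon\to0}\,\varepsilon^{-2}\lambda(\varepsilon,\kappa)\ge\tfrac12\operatorname{dis}((I+H(z))a). \tag{13}$$

*Proof.* We choose the corrections first and then find regressors that produce them. Put $b=(I+G(z))a$, $a_k=\operatorname{Re}(az^k)$ and $b_k=\operatorname{Re}(bz^k)$. Let
$$f_k^i=-a_k^ib_k^i-\kappa=f_\circ^i+\operatorname{Re}(f_\bullet^iz^{2k}),$$
where $f_\circ^i=-\frac12\operatorname{Re}((a^i)^*b^i)-\kappa$ and $f_\bullet^i=-\frac12a^ib^i$. By (6), $\rho=1+\varepsilon^2\pi'f_\circ$.

Take $u_k^i=\rho^k(\varepsilon a_k^i,\ \varepsilon^2f_k^i)'$. The sequence $\rho^k$ solves the first equation of (5) for the input $\varepsilon^2\rho^kf_\circ$, and $G$ is analytic near $z$ and $z^2$. So the first three equations of (5) have a solution equal to $\rho^k$ times a periodic sequence, for which the two coordinates of $e_k$ are
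$$\varepsilon\rho^k\operatorname{Re}\big(G(\rho z)az^k\big)=\rho^k\big(\varepsilon(b_k-a_k)+O(\varepsilon^3)\big),$$
$$\rho^k\big(\mathbf 1+\varepsilon^2H(\rho)f_\circ+\varepsilon^2\operatorname{Re}(G(\rho z^2)f_\bullet z^{2k})\big)=\rho^k\big(\mathbf 1+O(\varepsilon^2)\big).$$
It follows that
$$-(u_k^i)'e_k^i=\varepsilon^2\rho^{2k}\big((a_k^i)^2+\kappa+O(\varepsilon^2)\big),\qquad \|u_k^i\|^2=\varepsilon^2\rho^{2k}\big((a_k^i)^2+O(\varepsilon^2)\big).$$
For small $\varepsilon$, the vectors $\psi_k^i=u_k^i/\sqrt{-(u_k^i)'e_k^i}$ are therefore periodic and have norm less than one. The regressors $\varphi=\psi/\sqrt{1-\|\psi\|^2}$ give $P=\psi\psi'$, and hence $u=-Pe$ as required.

By Lemma 3.1,
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\lambda_k\ge\min_{x\in\mathbb R}\frac1N\sum_i\frac{(f_k^i+xa_k^i)^2}{(a_k^i)^2+\kappa}.$$
The right side tends to $\operatorname{dis}(b_k)$ as $\kappa\to0$. The average of $\operatorname{dis}(b_k)$ over a period is $\frac12\operatorname{dis}(b)=\frac12\operatorname{dis}((I+H(z))a)$. □

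**Proof of Theorem 2.2.**

(i) The difference $\bar b_k-m_k$ is a fixed linear function of $(\xi_k,u_k)$, and $\bar P_k\le I$. So (12) gives
$$V_k-V_{k+1}\ge c_1\big(m_k'\bar P_km_k+\|\xi_k\|^2+\|u_k\|^2\big).$$
For $s\le k<s+h$ we have $\|m_k-m_s\|^2\le h\|\pi\|^2\sum_{t=s}^{s+h-1}\|u_t\|^2$. Summing over the window,
$$V_s-V_{s+h}\ge c_2\Big(m_s'\sum_{k=s}^{s+h-1}\bar P_k\,m_s+\|\xi_s\|^2\Big).$$

Start (5) at time $k_0$ from a deterministic state, and let $n_0$ be the first $n\ge1$ with $nh+1\ge k_0$. For $n\ge n_0$, the variables $U_n=V_{nh+1}$ satisfy
$$E[U_{n+1}\mid\mathcal F_{nh}]\le(1-c_3\Lambda_n)U_n$$
with $c_3\in(0,1)$. Thus $U_n/\prod_{j=n_0}^{n-1}(1-c_3\Lambda_j)$ is a supermartingale. By the Cauchy–Schwarz inequality,
$$\big(E\sqrt{U_n}\big)^2\le V_{k_0}\,E\prod_{j=n_0}^{n-1}(1-c_3\Lambda_j).$$
On $[0,h/(1+h)]$ we have $1-c_3x\le(1-x)^{c_3/(1+h)}$. By Jensen's inequality and Condition 2.1, the right side decays exponentially in $n-n_0$. Since $V_k$ is nonincreasing, every higher moment also decays exponentially. Applying this to a basis of initial states proves (i).

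(ii) The pairs $(z,a)$ allowed in Lemma 3.5 are dense, so one of them has $a^*W(z)a<0$. For small $\kappa$ the lemma gives $\rho>1$. Pad the regressors with zeros if $M>2$, and take a multiple $h\ge M$ of their period. The transition matrix over $h$ steps has spectral radius greater than one. This persists under a small $h$-periodic perturbation that makes the regressors of one period span $\mathbb R^M$. The perturbed regressors satisfy Condition 2.1.

(iii) Let $T>T_1>T_G$, and use (12) with $T_1$. For $\tilde\lambda_k=\min(\lambda_k,\delta)$,
$$\bar b_k'\bar P_k\bar b_k\ge\tilde\lambda_k\|\bar b_k\|^2\ge\tilde\lambda_k\Big(\frac{T_1}T\|m_k\|^2-c_4(\|\xi_k\|^2+\|u_k\|^2)\Big).$$
If $\delta$ is so small that $2\delta(c_4/T_1+\|Q\|/T)\le\eta$, then $V_{k+1}\le(1-2\tilde\lambda_k/T)V_k$. This gives (3).

Conversely, let $M=2$ and let $T$ be a time constant. We first show that the decay in (3) holds from every initial state of (5), with a prefactor depending on the state. Let $\mathcal R$ be the span of the states reachable from the states $(m,0)$ under finite regressor sequences. The decay holds on $\mathcal R$, by concatenation of regressor sequences and linearity.

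The space $\mathcal R$ contains every $(m,0)$ and is invariant under every one-step map. Zero regressors give the map $(m,\xi)\mapsto(m,F\xi)$. One step from $(m,0)$ with only $P^i\ne0$ shows that $\mathcal R$ contains $(0,B_i\otimes x)$ for every $x\in\mathbb R^M$, where $B_i$ is the $i$th column of $B$. As $(F,B)$ is controllable, $\mathcal R$ is the whole state space.

The solution in Lemma 3.5 must therefore satisfy $\log\rho\le-\lambda(\varepsilon,\kappa)/T$. Letting $\varepsilon\to0$ and then $\kappa\to0$, (13) yields
$$a^*W(z)a\ge\tfrac2T\operatorname{dis}((I+H(z))a).$$
By density, this holds for all $|z|=1$ and all $a$.

Finally, fix $i$. For small $s>0$ put $\rho=1-s\pi_i$ and $s_1=s/(1-sH_{ii}(\rho))$. Use the constant matrices $P^i=\operatorname{diag}(0,s_1)$ and $P^j=\operatorname{diag}(\frac12,0)$ for $j\ne i$. Then $\lambda_k=s_1/N$, and (5) has a solution with $m_k=(0,\rho^k)'$, $u_k^i=(0,-s\rho^k)'$ and $u_k^j=0$. Hence $\log(1-s\pi_i)\le-s_1/(NT)$. Letting $s\to0$ gives $T\ge1/(N\pi_i)$. Thus $T\ge T_G$. □

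**Proof of Theorem 2.1.**

(iii) Let $f$ be 1-Lipschitz, and let $\mathsf B_1,\mathsf B_2$ be independent two-sided Brownian motions. The field
$$X(i,t)=\big(\mathsf B_1(t+f(i))+\mathsf B_2(t-f(i))\big)/\sqrt2$$
has $E(X(i,k)-X(j,t))^2=\max(|k-t|,|f(i)-f(j)|)$. It is a causal Brownian field, so $\beta\ge\ell$.

Now take any causal Brownian field and $i\ne j$. Let $r=\lceil d(i,j)/2\rceil$, and let $l$ be a sensor within distance $r$ of both. In $L_2$, each of $X(i,0)$ and $X(j,0)$ has squared distance $r$ from $X(l,-r)$ and from $X(l,r)$. The latter two are at squared distance $2r$. By the parallelogram law, $X(i,0)$ and $X(j,0)$ both lie at distance $\sqrt{r/2}$ from their midpoint. Hence $E(X(i,0)-X(j,0))^2\le2r\le d(i,j)+1$.

(i) Let $T$ be a time constant, with constants $C_0,\delta$, and let $X$ be a causal Brownian field. The point $o=(1,-D)$ precedes every point of nonnegative time. Put $\alpha(p)=\varepsilon(X(p)-X(o))$. With $\Upsilon(p,q)=E(X(p)-X(q))^2$, any four points satisfy
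$$2E(X(p)-X(q))(X(r)-X(r'))=\Upsilon(p,r')+\Upsilon(q,r)-\Upsilon(p,r)-\Upsilon(q,r'). \tag{14}$$

This has two consequences. First, if $r'=o\prec r\preceq q\prec p$, all four terms are time differences and they cancel. Since the field is Gaussian, $\alpha$ satisfies the hypothesis of Lemma 3.2. Second, the vectors $x_t=(X(i,t)-X(1,t))_{i}$ are identically distributed, and $x_t,x_s$ are uncorrelated for $|t-s|\ge D$. So $x_t,x_{t+D},x_{t+2D},\dots$ are independent.

Consider the covariance matrix of $(I-J)x_0$ on $\mathbf 1^\perp$. Let the columns of the $N\times(M-2)$ matrix $\Xi$ be orthogonal eigenvectors for its $M-2$ smallest eigenvalues. Its trace is $Ns(X)/2$, so
$$\frac1NE\operatorname{dist}^2(x_0,\operatorname{range}[\mathbf 1,\Xi])\ge\frac{N-M+1}{N-1}\cdot\frac{s(X)}2. \tag{15}$$

Let $\Psi_t$ be the matrix whose $i$th row is $(-\sin\alpha(i,t),\ \cos\alpha(i,t),\ \Xi_{i\cdot})$, and let $(\varphi_t^i)'$ be $R$ times this row. Fix $\varrho<1$. Taking $R$ large and scaling $\Xi$ to be small ensures that $\bar P_t\ge\varrho\,\Psi_t'\Psi_t/N$. Put
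$$Z_t=\min\{\varrho\,\lambda_{\min}(\Psi_t'\Psi_t)/N,\ \delta\}\le\min(\lambda_t,\delta).$$
A common rotation of the first two coordinates preserves eigenvalues. So $Z_t$ is a fixed function of $x_t$.

Apply Lemma 3.2 and (3) at time $nD$, and then Hölder's inequality over the $D$ residue classes of $t$:
$$e^{-\varepsilon^2(n+1)D/2}\le E\|e_{nD}^i\|\le C_0\,E\exp\Big(-\frac1T\sum_{t<nD}Z_t\Big)\le C_0\big(Ee^{-DZ_0/T}\big)^n .$$
Taking $n$th roots and letting $n\to\infty$ gives $E(1-e^{-DZ_0/T})\le\varepsilon^2D/2$. By Lemma 3.1,
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}Z_0\ge\frac\varrho N\operatorname{dist}^2(x_0,\operatorname{range}[\mathbf 1,\Xi]).$$
Fatou's lemma and (15) now give $T\ge\varrho\,\frac{N-M+1}{N-1}s(X)$. Let $\varrho\to1$ and take the supremum over $X$.

(ii) By Lemma 3.3, choose $L$ with $\tau:=\operatorname{cost}(L)+1/N<T$. Define
$$Y(z)=\sum_{t=0}^nY_tz^{-t}=L_0+2\sum_{t\ge1}L_tz^{-t}+\frac{1-z^{-1}}NI .$$
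The matrix $L_0$ is diagonal. It is the average of $\hat L$ over the circle, so its diagonal entries are at least $1-1/N$. Thus $Y_0$ is diagonal and $Y_0\ge I$.

On the circle, the Hermitian part of $L_0+2\sum_{t\ge1}L_tz^{-t}$ is $\hat L(z)\ge I-J$. The minimum principle for harmonic functions of $1/z$ gives
$$\operatorname{Re}x^*Y(z)x\ge N\operatorname{dis}(x)+\frac{\operatorname{Re}(1-z^{-1})}N\|x\|^2,\qquad|z|\ge1. \tag{16}$$
So $Y(z)$ is invertible for $|z|\ge1$, $z\ne1$. The matrix $Y(1)=\hat L(1)$ is symmetric with kernel spanned by $\mathbf 1$, and the derivative of $\mathbf 1'Y(z)\mathbf 1/N$ at $z=1$ is $\tau>0$. Block inversion with respect to $\operatorname{span}(\mathbf 1)\oplus\mathbf 1^\perp$ shows that $Y(z)^{-1}-J/(\tau(z-1))$ is analytic at $z=1$.

Set $A_t=-Y_0^{-1}Y_t$. These matrices have the required support, and $\sum_tA_t\mathbf 1=\mathbf 1$ because $Y(1)\mathbf 1=0$. By transitivity of $\prec$, (4) is a linear filter. Its transfer matrix is given by $I+G=Y^{-1}Y_0$. It is therefore a protocol, with $\Pi=Y_0/(N\tau)$. In particular $1/(N\pi_i)\le\tau$.

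Let $|z|=1$, $z\ne1$ and $b=(I+G(z))u$, so that $Y_0u=Y(z)b$. By (6) and (16),
$$u^*W(z)u=\frac2{N\tau}\operatorname{Re}b^*Y(z)b\ge\frac2\tau\operatorname{dis}(b)+\frac{|z-1|^2\|b\|^2}{N^2\tau}.$$
Also $\|u\|^2\le\|Y(z)b\|^2\le c_1(\operatorname{dis}(b)+|z-1|^2\|b\|^2)$, since $Y(1)\mathbf 1=0$. Hence
$$W(z)\ge c_2I,\qquad u^*W(z)u\ge\tfrac2\tau\operatorname{dis}((I+H(z))u).$$
Both inequalities extend to $z=1$ by continuity. So $W>0$ on the circle and $T_G\le\tau<T$. Theorem 2.2(iii) completes the proof. By Theorem 2.2(i), this filter is also stable under Condition 2.1. □

**Proof of Theorem 2.3.** Since $A$ has a positive diagonal, $\gamma<1$. The eigenvalues $l$ of $\frac12(I-A)$ on $\mathbf 1^\perp$ lie in $[\gamma^2,1]$, and $\bar w_k=0$ for all $k$.

Without corrections, each scalar mode of (8) evolves by $w^+=(1-\gamma)w-lx$ and $x^+=x+w^+$. Direct substitution shows that the form
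$$Q_l(x,w)=x^2+\frac{(\gamma-l)xw+(1-\gamma)w^2}l$$
is multiplied by exactly $1-\gamma$ at each step. The convex function $(\gamma-l)^2/l$ of $l$ equals $(1-\gamma)^2$ at both ends of $[\gamma^2,1]$. Minimizing over $w$ therefore shows that $Q_l$ is positive definite and $Q_l\ge\frac34x^2$.

Let $\mathcal E(e,w)$ be $1/N$ times the sum of $Q_l$ over an orthonormal eigenbasis of $\mathbf 1^\perp$ and over the $M$ coordinates. Let $V=\|\bar e\|^2+\mathcal E$. Then
$$\mathcal E(x,0)=\operatorname{dis}(x),\qquad V(x,0)=|x|_N^2,\qquad \mathcal E(e,w)\ge\tfrac34\operatorname{dis}(e).$$

In the noise-free case, put $r=\frac1N\sum_i(e^i)'P^ie^i$, so that $|u|_N^2\le r$. The identity $2\bar e'Pe=\bar e'P\bar e+e'Pe-(e-\bar e)'P(e-\bar e)$, applied at each sensor, gives
$$\|\bar e^+\|^2\le\|\bar e\|^2-\mu\,\bar e'\bar P\bar e-\mu(1-\mu)r+\tfrac43\mu\mathcal E .$$
The triangle inequality for $\sqrt{\mathcal E}$ gives
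$$\mathcal E^+\le\big(\sqrt{(1-\gamma)\mathcal E}+\mu\sqrt r\big)^2\le(1-\gamma/2)\mathcal E+2\mu^2r/\gamma .$$
As $\mu\le\gamma/5$, we have $1-\mu-2\mu/\gamma\ge0$ and $\gamma/2-4\mu/3\ge\mu$. Adding the two bounds,
$$V^+\le V-\mu(\bar e'\bar P\bar e+\mathcal E)\le(1-\mu\lambda_k)V,$$
which proves (9).

With noise, $e_{k+1}^i$ acquires the extra term $\mu\varphi_k^iv_k^i/(1+\|\varphi_k^i\|^2)-\omega_{k+1}$, and $w_{k+1}$ is unchanged. This term has zero mean given $\mathcal F_k$ and $L_2$ norm at most $\sigma_\omega+\mu\sigma_v/2$. Since $V$ is a quadratic form,
$$EV_{k+1}\le(1-\mu\delta)EV_k+(\sigma_\omega+\mu\sigma_v/2)^2 .$$
This proves (10). □

**Proof of Theorem 2.4.** Choose $\varepsilon$ with $\cos\varepsilon=1-2\delta/\nu\ge\frac12$. Let $\zeta$ be a simple symmetric random walk with $\zeta_0=0$, and put
$$f(i)=\min(d(i,S_1),\Delta),\qquad \iota(i,t)=\lfloor(t+f(i))/\Delta\rfloor,\qquad \alpha(p)=\varepsilon\zeta_{\iota(p)}.$$
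The index $\iota$ is nondecreasing along $\prec$. So $\alpha$ satisfies the hypothesis of Lemma 3.2.

Give the sensors in $S_1\cup S_2$ the regressor $(-\sin\alpha,\cos\alpha,0,\dots,0)'$. Give each of the remaining $M-2$ coordinate vectors to $\nu N$ further sensors, and give all other sensors the zero regressor. The angles on $S_1$ and $S_2$ always differ by $\pm\varepsilon$, so $\lambda_k=\frac\nu2(1-\cos\varepsilon)=\delta$. Since $E\cos\alpha(p)=(\cos\varepsilon)^{\iota(p)}$ and $\iota(i,k)\le k/\Delta+1$, Lemma 3.2 proves (i).

For a linear filter and $p=(i,k)$,
$$e(p)=\Phi_0(p)(\vartheta_0-\theta_0)-\sum_{s=1}^k\Phi_s(p)\omega_s,$$
where $\Phi_s(p)x$ is the noise-free error of the filter started at time $s$ with common error $x$. The assumptions on $\omega$ give $E\|e(p)\|^2\ge(\sigma_\omega^2/M)\sum_{s=1}^kE\|\Phi_s(p)\|^2$.

Condition on the walk up to index $\lfloor s/\Delta\rfloor$, and rotate the plane so that its angle at that index is zero. Lemma 3.2 then gives $E\|\Phi_s(p)\|\ge(\cos\varepsilon)^{(k-s)/\Delta+2}$. Therefore
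$$\liminf_{k\to\infty}E\|e_k^i\|^2\ge\frac{\sigma_\omega^2}M\cdot\frac{\cos^4\varepsilon}{1-(\cos\varepsilon)^{2/\Delta}} .$$
The numerator of the last fraction is at least $1/16$. Its denominator is at most $-(2/\Delta)\log(1-2\delta/\nu)\le8\delta/(\nu\Delta)$. This proves (ii). □

**Proof of Corollary 2.1.** Let $D_\mu=\operatorname{diag}(\mu_j)$ and $A_\perp=A-J$. Filter (1) is a protocol with $\Pi=D_\mu/N$ and $H(z)=A_\perp(zI-A_\perp)^{-1}D_\mu$. With $x=D_\mu u$,
$$Nu^*W(z)u=2x^*D_\mu^{-1}x+2\operatorname{Re}x^*A_\perp(zI-A_\perp)^{-1}x-x^*Jx\ge\|x\|^2,$$
because $2\operatorname{Re}(a/(z-a))\ge-1$ for $|a|<1$. So $W>0$, which also recovers the stability theorem of [1].

Take $z=1$, let $x\perp\mathbf 1$ be a unit eigenvector of $A$ for the eigenvalue $1-\operatorname{gap}(A)$, and put $r=(I+H(1))u$. Then
$$x'r\ge1/\operatorname{gap}(A),\qquad u'W(1)u=2x'r/N,\qquad \operatorname{dis}(r)\ge(x'r)^2/N .$$
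By (7), $T_G\ge1/\operatorname{gap}(A)$, and Theorem 2.2(iii) gives the first inequality. By (9), the linear filter (8) with $\mu=\gamma/5$ has time constant $10/\gamma<15/\sqrt{\operatorname{gap}(A)}$. This gives the second. □

## 4. EXAMPLES

Take $M=2$. For every 1-Lipschitz $f$ and every $A$,
$$\operatorname{gap}(A)\operatorname{dis}(f)\le\frac1{2N}\sum_{i,j}a_{ij}(f(i)-f(j))^2\le\frac12. \tag{17}$$
Theorem 2.1, Corollary 2.1 and (17) give the following table. In the last row, only the bridge contributes to the middle term of (17).

| Graph | Test function $f$ | Optimal $T^*$ | Lower bound on $T$ for every DLMS (1) |
|---|---|---|---|
| Path | position | $N/3+O(1)$ | $(N^2-1)/6$ |
| Square grid | first coordinate | $\Theta(\sqrt N)$ | $(N-1)/6$ |
| Hypercube, $N=2^n$ | Hamming weight | $\Theta(\sqrt n)$ | $n/2$ |
| Two equal cliques joined by an edge | indicator of a clique | $\Theta(1)$ | $N/4$ |

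(i) *The path.* Here $\ell=\bar d=(N^2-1)/(3N)$, so the leading constant is exact. For the three-sensor path with the weights used in Section 4 of [1], the DLMS has $T\ge3+\sqrt3$ for all step sizes in (1). Theorem 2.1 gives $8/9\le T^*\le20/9$.

(ii) *Neither the mean distance nor the spectral gap determines $T^*$.* The hypercube has $\bar d=n/2$, but uniform weights have gap $2/(n+1)$, so $T^*=O(\sqrt n)$. For the two cliques $T^*$ is bounded, although $\operatorname{gap}(A)^{-1/2}\ge\sqrt N/2$ for every $A$.

(iii) *Planar and general graphs.* By [20], there is a universal $c>0$ such that $\ell\ge c\bar d$ on all planar graphs and $\ell\ge c\bar d/\log N$ on all graphs. Hence $T^*=\Theta(\bar d)$ on planar networks. On every network, $T^*$ is within a factor $O(\log N)$ of $\bar d$.

(iv) *Bounds without the weak-excitation limit.* On the first three graphs in the table, give each edge the weight $1/(1+\text{maximum degree})$. Let $S_1$ and $S_2$ be the $\lfloor N/4\rfloor$ sensors with the smallest and the largest values of $f$. Then $\Delta$ has the order of $1/\gamma$. By Theorems 2.3 and 2.4, uniformly in $0<\delta\le\nu/4$, the best decay rate that an LMS-type filter can guarantee under $\lambda_k\ge\delta$ is $\Theta(\gamma\delta)$. With $v\equiv0$, the best mean square tracking error that a linear filter can guarantee is $\Theta(\sigma_\omega^2/(\gamma\delta))$. Filter (8) with $\mu=\gamma/5$ attains both orders and sends no more data than the DLMS.

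## 5. CONCLUDING REMARKS

Joint excitation lets a network learn, and the invariant $\beta(\mathcal G)$ measures how fast an LMS-type filter can turn weak joint excitation into decay of the error. For $M=2$ it gives the optimal time constant on every graph up to $1/N$.

Several questions remain. Can the additive $1/N$, and the factor $(N-M+1)/(N-1)$ for $M>2$, be removed? How large can the cap $\delta$ be in Theorem 2.1(ii), and what is the optimum when message size or measurement noise is constrained? What happens when $W$ is semidefinite but singular somewhere on the circle? Finally, our lower bounds use the structure (2) and are not information-theoretic. It would be useful to know how much reweighting of old regressors is needed to beat them.
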